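# An accelerated reweighted nuclear norm algorithm with optimal deterministic dimension-free complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a new accelerated procedure for reweighted nuclear norm minimization of Schatten $p$-norm regularized least squares, $0<p<1$. In exact arithmetic, the resulting descent algorithm reaches an $\epsilon$-stationary point with $O(\epsilon^{-5/3})$ singular value decompositions and applications of the measurement operator. The standard worst-case bound is $O(\epsilon^{-2})$. After scaling, our bound depends only on $p$ and the initial objective gap, not on the dimensions or the rank. No restricted isometry or nondegeneracy condition is needed, and the whole sequence converges to a stationary point. We also prove that, when dimensions and rank are unrestricted, every deterministic algorithm needs $\Omega(\epsilon^{-5/3})$ operator applications to find an $\epsilon$-stationary point whose objective value is at most the initial one.

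**Keywords:** Matrix rank minimization; Schatten $p$-norm; Acceleration; Oracle complexity

## 1. Introduction

Low rank matrix recovery seeks a matrix $X\in\mathbb R^{m\times n}$ of small rank from linear measurements $b\approx\mathcal A(X)$. The nuclear norm is the usual convex substitute for the rank [2]. A closer but nonconvex substitute leads to

$$\min_X\ P(X):=\lambda\sum_i\sigma_i(X)^p+\tfrac12\|\mathcal A(X)-b\|_2^2,\qquad 0<p<1. \tag{1}$$

Lin and Wei [1], who write $\lambda p$ for our $\lambda$, added a descent procedure to the reweighted nuclear norm minimization (RNNM) algorithm. Their theorem gives convergence to a stationary point, and their experiments show a gain in speed.

Stationarity of limit points is also known for the reweighted methods in [3,4]. Wang, Wang and Yang [5] proved rank identification and local rates under the Kurdyka–Łojasiewicz (KL) property. Shen et al. [6] obtained KL-based rates and, under further assumptions, convergence of the whole sequence. Chen, Sun and Zhang [7] proved convergence for a factorized model, with a linear rate under additional conditions.

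For arbitrary data, the best dimension-free bound that we know for reaching an $\epsilon$-stationary point is $O(\epsilon^{-2})$. Yao et al. [8] obtain this order for low rank proximal methods both with and without momentum. For general constrained and composite problems it cannot be improved, even under higher-order smoothness [9].

In this paper we determine the optimal order for (1). Scale the problem so that $\lambda=1$ and $\|\mathcal A\|\le1$, and suppose $P(X^0)-\min P\le\Delta$.

- For $\epsilon\le1$, RNNM with our accelerated procedure reaches an $\epsilon$-stationary point at the cost of $O_p(\epsilon^{-1/3}+\Delta\epsilon^{-5/3})$ ordinary iterations. Its iterates converge and their rank is eventually constant (Theorem 1).
- For $\epsilon$ small relative to $\min\{\Delta,1\}$, any deterministic method that must return such a point with $P\le P(X^0)$ needs $\Omega_p(\min\{\Delta,1\}\epsilon^{-5/3})$ applications of $\mathcal A$ and $\mathcal A^*$. The size and rank of the hard instances grow as $\epsilon$ decreases (Theorem 2).

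The closest work in technique is by Carmon, Duchi, Hinder and Sidford. In [10] they obtained $O(\epsilon^{-5/3}\log(1/\epsilon))$ for functions with Lipschitz first and third derivatives, by running a momentum method until convexity visibly fails. Their theorem does not apply to $P$, which is not locally Lipschitz. We use their idea in a tangent space, as [11] does with acceleration on manifolds, and prove the required estimates uniformly in the rank. We remove the logarithm with a decreasing momentum schedule of the kind developed for convex problems in [12,13].

Our lower bound uses a resisting oracle [14] and the scalar force $u^2(u-1)$ from [15], where $\Omega(\epsilon^{-8/5})$ is proved for general smooth functions. We recall that a recent preprint [16] closes the gap for that class with chains of blocks. Such results do not cover (1), where the only unknown part of the objective is a convex quadratic.

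Section 2 collects preliminaries, and Section 3 analyzes the reweighted step. Section 4 outlines the accelerated algorithm, whose details occupy Sections 5 and 6. Section 7 contains the convergence analysis, Section 8 the lower bound, and Section 9 the conclusions.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. The operator norm of $\mathcal A$ is $\|\mathcal A\|$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$.

Suppose $\|\mathcal A\|^2\le L$ and put $\varsigma=(\lambda/L)^{1/(2-p)}$. Substituting $X=\varsigma\tilde X$ and dividing $P$ by $L\varsigma^2$ gives

$$\lambda=1,\qquad\|\mathcal A\|\le1. \tag{2}$$

This replaces $\Delta$ by $\Delta/(L\varsigma^2)$ and $\epsilon$ by $\epsilon/(L\varsigma)$. We assume (2) from now on and write $P=R+f$, where $R(X)=\sum_i\sigma_i(X)^p$.

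Let $X=U\Sigma V^T$ be a reduced singular value decomposition (SVD). A matrix $Z$ is *normal* at $X$ if $U^TZ=0$ and $ZV=0$. The orthogonal complement of the normal matrices is the tangent space to the fixed rank manifold. By [17] (see also [5, Proposition 1.5]), the limiting subdifferential is

$$\partial P(X)=\nabla f(X)+pU\Sigma^{p-1}V^T+\{\text{normal matrices at }X\}. \tag{3}$$

**Definition 1.** Put $\operatorname{res}(X)=\operatorname{dist}(0,\partial P(X))$. The matrix $X$ is *$\epsilon$-stationary* if $\operatorname{res}(X)\le\epsilon$.

Thus $\operatorname{res}(X)$ is the norm of the gradient of $P$ on the fixed rank manifold. The zero matrix is always stationary. The meaningful task is therefore to find an $\epsilon$-stationary $X$ with $P(X)\le P(X^0)$.

The function $P$ is continuous, coercive and definable in the real exponential field, which is o-minimal. It therefore has the KL property [18]. The uniform version [19, Lemma 6], applied to the compact set $\{P=P^*\}$, gives the following.

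**Lemma 1.** *For each value $P^*$ of $P$ there are $\eta>0$ and a continuous, concave, increasing function $\omega:[0,\eta)\to[0,\infty)$, of class $C^1$ on $(0,\eta)$, such that*
$$\omega'(P(X)-P^*)\operatorname{res}(X)\ge1\quad\text{whenever }P^*<P(X)<P^*+\eta.$$

## 3. An analysis of the reweighted step

Take the auxiliary function of [1], remove the smoothing and double the proximal term:

$$Q(X,Y,w)=\sum_i\Big(pw_i\sigma_i(X)+(1-p)w_i^{p/(p-1)}\Big)+f(X)-\tfrac12\|\mathcal A(X-Y)\|^2+\|X-Y\|^2.$$

We minimize over $X$ and $w$ jointly. The infimum of the sum over $w>0$ is $R(X)$, so this gives the *shrinkage step*

$$\mathcal T(Y)\in\arg\min_X\ R(X)+\|X-H\|^2,\qquad H=Y-\tfrac12\nabla f(Y).$$

By von Neumann's trace inequality, it is computed by replacing each singular value $s$ of $H$ with a minimizer $z\ge0$ of $z^p+(z-s)^2$. This is generalized singular value thresholding [20]. A positive minimizer satisfies $z=s-\frac p2z^{p-1}$, so the step is a weighted shrinkage whose weights are evaluated at its output.

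Put $\tau=(p(1-p)/2)^{1/(2-p)}<1$.

**Lemma 2.** *Let $X=\mathcal T(Y)$ and $d=\|X-Y\|$. Then:*

1. *$P(X)\le P(Y)-d^2/2$ and $\operatorname{res}(X)\le2d$;*
2. *every nonzero singular value of $X$ is at least $\tau$;*
3. *the normal part of $\nabla f(X)$ has spectral norm at most $2+2d$.*

**Proof.** Comparing $X$ with $Y$ in the minimization gives $R(X)+\langle\nabla f(Y),X-Y\rangle+d^2\le R(Y)$. The descent inequality follows from (2).

A positive scalar minimizer satisfies the second-order condition $2\ge p(1-p)z^{p-2}$, which proves part 2. If zero is a minimizer, comparison with $z=s$ gives $s\le1$. Hence $2(H-X)$ equals $pU\Sigma^{p-1}V^T$ plus a normal matrix of spectral norm at most 2. Finally,
$$\nabla f(X)+2(H-X)=(\mathcal A^*\mathcal A-2I)(X-Y)$$
has norm at most $2d$. This proves part 3 and, by (3), the residual bound. ∎

Lemma 2 yields the usual $O(\epsilon^{-2})$ bound, and shrinkage steps alone do no better. Take $X\in\mathbb R^{2\times1}$, $\mathcal A=\operatorname{diag}(1,4\epsilon)$, $b=(B,1)^T$ and $X^0=(B,0)^T$, with $\epsilon\le1/4$. As $B\to\infty$, the initial gap tends to $1/2$ and the residual after $i$ steps tends to $4\epsilon(1-8\epsilon^2)^i$.

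## 4. A sketch of the accelerated algorithm

While the residual exceeds $\epsilon$, a run of $\epsilon^{-1/3}$ shrinkage steps is only guaranteed to lower $P$ by about $\epsilon^{5/3}$. The procedure ACC of Section 6 obtains a decrease of order $\epsilon^{4/3}$ at the same cost.

**Algorithm 1.** Start from $X=X^0$. For $j=0,1,2,\dots$, put $\epsilon_j=2^{-j}$ and repeat the following round until stage $j$ ends.

1. Perform $X\leftarrow\mathcal T(X)$ up to $\lceil\epsilon_j^{-1/3}\rceil$ times. End the stage as soon as a step gives $\operatorname{res}(X)\le\epsilon_j$.
2. If the last step had length at most 1, set $X\leftarrow\mathrm{ACC}(X,\epsilon_j)$. End the stage if $\operatorname{res}(X)\le\epsilon_j$.

The successive values of $X$ are the *iterates*. One *unit of work* consists of a bounded number of applications of $\mathcal A$ and $\mathcal A^*$, SVDs, matrix products and inversions, together with the scalar minimizations in $\mathcal T$. All these operations are taken to be exact.

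## 5. A smooth local model

Suppose the nonzero singular values of $X$ are at least $a>0$. In singular vector bases, write

$$X=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},\qquad \xi=\begin{pmatrix}\xi_{11}&\xi_{12}\\\xi_{21}&0\end{pmatrix},\qquad \mathcal N(\xi)=\begin{pmatrix}0&0\\0&\xi_{21}(\Sigma+\xi_{11})^{-1}\xi_{12}\end{pmatrix}.$$

The map $\Theta(\xi)=X+\xi+\mathcal N(\xi)$ is the orthographic retraction [21]. By the Schur complement formula, it parametrizes the matrices that have the same rank as $X$ and an invertible upper left block.

**Lemma 3.** *Let $\|\xi\|_{\rm op}\le a/8$. Then $\|\Theta(\xi)-X\|\le\frac87\|\xi\|$, the nonzero singular values of $\Theta(\xi)$ are at least $3a/4$, and*
$$\operatorname{res}(\Theta(\xi))\le\|\nabla(P\circ\Theta)(\xi)\|. \tag{4}$$
*There is an absolute constant $C_0$ such that, for tangent $\zeta$ and $l=2,3,4$,*
$$\|D\mathcal N(\xi)\zeta\|\le C_0\|\zeta\|,\qquad \|D^l\mathcal N(\xi)[\zeta]^l\|_*\le C_0a^{1-l}\|\zeta\|^l,$$
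$$|D^l(R\circ\Theta)(\xi)[\zeta]^l|\le C_0a^{p-l}\|\zeta\|^l.$$

**Proof.** We have $\|(\Sigma+\xi_{11})^{-1}\|_{\rm op}\le8/(7a)$. So the norm of $\mathcal N(\xi)$ is at most one seventh of that of $\xi$, in both the Frobenius and spectral norms. This gives the first two claims. The map $D\Theta(\xi)$ is onto the tangent space at $\Theta(\xi)$. It satisfies $\|D\Theta(\xi)\zeta\|\ge\|\zeta\|$, because $\zeta\perp D\mathcal N(\xi)\zeta$. This proves (4).

Each term of $D^l\mathcal N[\zeta]^l$ is a product containing $l$ blocks of $\zeta$. Its other factors are $\xi_{12}$, $\xi_{21}$ and $(\Sigma+\xi_{11})^{-1}$, and the inverses outnumber the other two kinds by $l-1$. The bounds on $\mathcal N$ follow, using $\|AB\|_*\le\|A\|\|B\|$ when $l\ge2$.

On the image of $\Theta$, the function $R$ agrees with $\tilde R(Y)=\sum_{\sigma_i(Y)>a/2}\sigma_i(Y)^p$. Put $\hat Y=\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$ and $G_z=(zI-\hat Y)^{-1}$. For $Y$ near $\Theta(\xi)$,
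$$\tilde R(Y)=\frac1{2\pi i}\oint z^p\operatorname{tr}G_z\,dz,\qquad D^l\tilde R(Y)[Z]^l=\frac{l!}{2\pi i}\oint z^p\operatorname{tr}\big((G_z\hat Z)^lG_z\big)\,dz.$$
The contour bounds a large half disk in $\operatorname{Re}z\ge a/2$. For $l\ge2$, the contribution of the arc vanishes as its radius grows.

At $Y=\Theta(\xi)$, the spectrum of $\hat Y$ avoids $(0,3a/4)$. Hence $\|G_z\|_{\rm op}\le2/|z|$ on the line $\operatorname{Re}z=a/2$, and the trace is at most $(2/|z|)^{l+1}\|\hat Z\|^l$ in modulus. Integration gives $|D^l\tilde R(Y)[Z]^l|=O(a^{p-l}\|Z\|^l)$ with an absolute constant. Also $\|\nabla\tilde R(Y)\|_{\rm op}\le(3a/4)^{p-1}$.

Now apply the chain rule to $\tilde R\circ\Theta$. The term $\langle\nabla\tilde R,D^l\mathcal N[\zeta]^l\rangle$ is bounded by the duality of the spectral and nuclear norms. Every other term involves a derivative of $\tilde R$ of order at least two, and the Frobenius estimates bound it. ∎

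Let $X$ be a point at which Algorithm 1 calls ACC. By Lemma 2, we may take $a=\tau$, we have $\operatorname{res}(X)\le2$, and the normal part $G_\perp$ of $\nabla f(X)$ satisfies $\|G_\perp\|_{\rm op}\le4$. Moreover,
$$f(\Theta(\xi))=f(X)+\langle\nabla f(X),\xi\rangle+\langle G_\perp,\mathcal N(\xi)\rangle+\tfrac12\|\mathcal A(\xi+\mathcal N(\xi))\|^2.$$
Lemma 3 therefore provides a constant $M\ge(32/\tau)^3$, depending only on $p$, such that
$$\varphi(\xi):=\frac{P(\Theta(\xi))-P(X)}M$$
satisfies, on the ball $\|\xi\|\le\tau/8$,

$$\varphi(0)=0,\quad\|\nabla\varphi(0)\|\le\frac\tau{16},\quad|D^2\varphi[\zeta]^2|\le\tfrac12\|\zeta\|^2,\quad|D^4\varphi[\zeta]^4|\le\|\zeta\|^4. \tag{5}$$

Evaluating $\varphi$ and $\nabla\varphi$ costs one unit of work.

## 6. The accelerated procedure

Given $0<\epsilon\le1$, put
$$\rho=(\epsilon/M)^{1/3}\le\tau/32,\qquad K=\lceil8/\rho\rceil,\qquad\psi(x)=\varphi(x)+\tfrac12\rho^2\|x\|^2.$$
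The gradient of $\psi$ is 1-Lipschitz on the ball in (5). Set $q_K=3$ and $\beta_K=0$. For $k=K-1,\dots,0$, define
$$q_k=1+\sqrt{q_{k+1}^2-q_{k+1}+1},\qquad\beta_k=\frac{q_{k+1}-1}{q_k}\in(0,1).$$

Call a pair $(u,v)$ a *witness* if $\psi(u)<\psi(v)+\langle\nabla\psi(v),u-v\rangle$. To *exit with* a witness, put $e=(u-v)/\|u-v\|$, choose the point $x$ of least $\varphi$ among $u\pm\rho e$ and $v\pm\rho e$, and return $\Theta(x)$.

**Procedure ACC$(X,\epsilon)$.** Put $x_0=v_0=0$.

1. For $k=0,\dots,K$:
   - Put $y_k=x_k+\beta_kv_k$. If $(x_k,y_k)$ is a witness, exit with it.
   - Put $x_{k+1}=y_k-\nabla\psi(y_k)$ and $v_{k+1}=x_{k+1}-x_k$.
   - If $\varphi(x_{k+1})\le-\rho^4/32$, return $\Theta(x_{k+1})$.
2. If $(x_{K+1},y_k)$ is a witness for some $k<K$, exit with it.
3. Return $\Theta(x_K)$.

**Lemma 4.** *Each call of ACC in Algorithm 1 costs at most $C\epsilon^{-1/3}$ units. Its output $Z$ has $P(Z)\le P(X)$ and no nonzero singular value below $3\tau/4$. At least one of the following holds:*

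*(a) $\operatorname{res}(Z)\le\epsilon$ and $\|Z-X\|\le\epsilon^{1/3}$;*

*(b) $P(X)-P(Z)\ge\max\{c\epsilon^{4/3},\ \epsilon\|Z-X\|/10\}$.*

**Proof.** The cost is $O(K)$. Write $g_k=\nabla\psi(y_k)=\beta_kv_k-v_{k+1}$. If $(z,y_k)$ is not a witness, the descent inequality $\psi(x_{k+1})\le\psi(y_k)-\frac12\|g_k\|^2$ gives
$$\psi(x_{k+1})-\psi(z)\le\langle g_k,x_{k+1}-z\rangle+\tfrac12\|g_k\|^2. \tag{6}$$
For $z=x_k$ this reads
$$\psi(x_{k+1})+\tfrac12\|v_{k+1}\|^2\le\psi(x_k)+\tfrac12\beta_k^2\|v_k\|^2. \tag{7}$$

*Location of the points.* By (7) and induction, every computed $x_k$ satisfies
$$\tfrac12\rho^2\|x_k\|^2+\tfrac12\|v_k\|^2\le-\varphi(x_k). \tag{8}$$
If $x_k$ is not returned in step 1, the right side is below $\rho^4/32$. Then $\|x_k\|\le\rho/4$, $\|v_k\|\le\rho^2/4$ and $\|y_k\|\le\rho/2$. It follows that $\|x_{k+1}\|\le\rho+\tau/16\le\tau/8$, so the induction stays inside the ball of (5). For $k\ge1$, Taylor expansion at $x_k$ also gives
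$$\varphi(y_k)\le(1+\beta_k)\varphi(x_k)-\beta_k\varphi(x_{k-1})+\tfrac12\|v_k\|^2\le\rho^4/16.$$

*Exit with a witness.* Both points of the witness have norm at most $\rho/2$ and $\varphi$-value at most $\rho^4/16$. Put $h(t)=\varphi(v+te)$. Since $\psi$ is not convex on the segment, $h''<-\rho^2$ somewhere on it. By (5), $h''$ differs from its linear interpolant on the segment by at most $\rho^2/8$. So $h''\le-7\rho^2/8$ at an endpoint $w\in\{u,v\}$. Averaging two Taylor expansions cancels the odd terms:
$$\min_\pm\varphi(w\pm\rho e)\le\frac{\rho^4}{16}-\frac{7\rho^4}{16}+\frac{\rho^4}{24}\le-\frac{\rho^4}4.$$
The chosen point has norm at most $3\rho/2$.

In this case, and by (8) also when the value test succeeds, the output is $\Theta(x)$ with
$$-\varphi(x)\ge\max\{\rho^4/32,\ \rho^3\|x\|/8\}.$$
Multiplying by $M$ and using Lemma 3 gives (b).

*Return in step 3.* Put $z=x_{K+1}$, $d_k=x_k-z$ and $\delta_k=\psi(x_k)-\psi(z)$. For $k<K$, expanding (6) gives
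$$\delta_{k+1}+\langle v_{k+1},d_{k+1}\rangle\le\beta_k\langle v_k,d_k\rangle+\tfrac12\beta_k^2\|v_k\|^2+\tfrac12\|v_{k+1}\|^2. \tag{9}$$
Define $a_K=1$, $a_k=a_{k+1}(1-1/q_{k+1})$ and $b_k=a_k/q_k$. These definitions and the identity $q_k(q_k-2)=q_{k+1}(q_{k+1}-1)$ imply
$$a_{k+1}=a_k+b_{k+1},\qquad\beta_kb_{k+1}=b_k,\qquad a_{k+1}\beta_k^2=a_k-2b_k.$$
Adding $a_k$ times (7) to $b_{k+1}$ times (9) shows that
$$E_k=a_k\delta_k+b_k\langle v_k,d_k\rangle+\tfrac12(a_k-2b_k)\|v_k\|^2$$
is nonincreasing. Since $y_K=x_K$, we have $d_K=g_K$ and $\delta_K\ge\frac12\|g_K\|^2$. Completing the square in $v_K$ gives
$$\tfrac13\|g_K\|^2\le E_K\le E_0=a_0\delta_0\le a_0\rho^4/32.$$

It remains to bound $a_0$. Since $q_{k+1}\ge3$, the recursion gives $\frac12\le q_k-q_{k+1}\le\frac23$. Consequently
$$(1-1/q_k)\,q_k(q_k+2)\le q_k^2-2q_k+3q_{k+1}=q_{k+1}(q_{k+1}+2).$$
Telescoping yields
$$a_0\le\prod_{k<K}(1-1/q_k)\le15/q_0^2\le60/K^2\le\rho^2.$$
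Thus $\|g_K\|\le\rho^3/3$, and $\|\nabla\varphi(x_K)\|\le\rho^3/3+\rho^3/4\le\rho^3$. Now (4) and $\|x_K\|\le\rho/4$ give (a), and (8) gives $P(Z)\le P(X)$. In all cases the singular value bound follows from Lemma 3. ∎

## 7. Convergence analysis

**Theorem 1.** *Let $0<p<1$, assume (2), and let $P(X^0)-\min P\le\Delta$. The objective is nonincreasing along Algorithm 1, and the following hold.*

1. *For every $0<\epsilon\le1$, an $\epsilon$-stationary iterate is produced within*
$$C\big(\epsilon^{-1/3}+\Delta\epsilon^{-5/3}\big)$$
*units of work, where $C$ depends only on $p$.*
2. *The sequence of iterates has finite length and converges to a stationary point $X^*$. Its rank eventually equals $\operatorname{rank}X^*$.*
3. *Suppose $P$ has KL exponent $\theta\in[\frac12,1)$ at $X^*$, meaning that $\operatorname{res}(X)\ge c'(P(X)-P(X^*))_+^\theta$ near $X^*$ for some $c'>0$. Then, with instance-dependent constants, the work is $O(\log(1/\epsilon))$ if $\theta=\frac12$. Otherwise it is $O(\epsilon^{-e(\theta)})$, where*
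$$e(\theta)=\min\Big\{2-\tfrac1\theta,\ \max\big\{\tfrac13,\ \tfrac53-\tfrac1\theta\big\}\Big\}.$$

**Proof.** Let $\Delta_j$ be the decrease of $P$ in stage $j$, so that $\sum_j\Delta_j\le\Delta$. Let $W_j$ be the work in that stage.

By Lemma 2, a shrinkage step that does not end the stage lowers $P$ by at least $\epsilon_j^2/8$. Hence every stage ends. Each call of ACC costs at most a constant times the shrinkage steps of its round, so $W_j\le C(1+\Delta_j\epsilon_j^{-2})$.

A round that does not end the stage contains either a shrinkage step longer than 1 or a call satisfying Lemma 4(b). It therefore lowers $P$ by at least $c\epsilon_j^{4/3}$. Every round costs at most $C\epsilon_j^{-1/3}$. Together,
$$W_j\le C\min\big\{1+\Delta_j\epsilon_j^{-2},\ \epsilon_j^{-1/3}+\Delta_j\epsilon_j^{-5/3}\big\}. \tag{10}$$
Summing the second bound up to the first $j$ with $\epsilon_j\le\epsilon$ proves part 1.

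For part 2, a shrinkage step of length $d\ge\epsilon_j/2$ lowers $P$ by at least $\epsilon_jd/4$, and a shorter one ends the stage. With Lemma 4, this shows that the path length in stage $j$ is at most
$$10\Delta_j/\epsilon_j+\epsilon_j^{1/3}. \tag{11}$$
Let $P^*$ be the limit of the objective values, and let $P^*+\Gamma_j$ be the value at the start of stage $j$. For $j\ge1$, the residual at that point is at most $2\epsilon_j$. For large $j$, Lemma 1 and concavity give
$$\Delta_j=\Gamma_j-\Gamma_{j+1}\le2\epsilon_j\big(\omega(\Gamma_j)-\omega(\Gamma_{j+1})\big).$$
This also holds trivially if $\Gamma_j=0$. Hence (11) is summable, and the iterates converge to some $X^*$.

The residuals at the ends of the stages tend to zero. Since $P$ is continuous, $\partial P$ has a closed graph, so $0\in\partial P(X^*)$. All iterates after $X^0$ have singular values in $\{0\}\cup[3\tau/4,\infty)$, so convergence forces their rank to stabilize at $\operatorname{rank}X^*$.

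Under the hypothesis of part 3, $\Delta_j\le\Gamma_j=O(\epsilon_j^{1/\theta})$. Substitute this in (10) and sum. ∎

The usual sufficient-decrease analysis gives the exponent $2-1/\theta$. Part 3 matches it for all $\theta$ and improves it for $\theta>3/5$.

## 8. A matching lower bound

An algorithm is now given the dimensions, $b$, $X^0$, $\Delta$ and $\epsilon$. A *query* applies $\mathcal A$ or $\mathcal A^*$ to an arbitrary argument. All other computation is free.

**Theorem 2.** *For each $0<p<1$ there is $c>0$ with the following property. Let $\Delta>0$, $\bar\Delta=\min\{\Delta,1\}$ and $0<\epsilon\le c\bar\Delta$. For every deterministic algorithm making at most $c\bar\Delta\epsilon^{-5/3}$ queries, there is an instance satisfying (2) and $P(X^0)-\min P\le\Delta$ on which its output $X$ has*
$$P(X)>P(X^0)\quad\text{or}\quad\operatorname{res}(X)>\epsilon.$$
*The instance has $m=n=O_p(\bar\Delta\epsilon^{-5/3})$.*

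We embed in (1) a chain of $N=Tk$ scalar variables, of which each query reveals at most one more. An index is called *active* if it is a multiple of $k$. The first lemma shows that the chain cannot be nearly in equilibrium while its last variable is zero.

### 8.1. A scalar chain

**Lemma 5.** *For every $a>0$ there is $\eta>0$ such that, for all positive integers $T,k$ and $N=Tk$, the following system has no real solution:*
$$u_0=1,\quad u_N=0,\quad v_{N+1}=0,$$
$$v_j=k(u_j-u_{j-1}),\qquad v_{j+1}-v_j=F_j+z_j\qquad(1\le j\le N),$$
*where*

- *the sum of $|z_j|$ over any $k$ consecutive indices is at most $\eta$;*
- *$|F_j-au_j^2(u_j-1)|\le\eta(1+|u_j|)^3$ for active $j$;*
- *$F_ju_j\ge0$ and $|F_j|\le\eta|u_j|^3/k$ for all other $j$.*

**Proof.** Put $c_0=\min\{1/4,a/32\}$ and $J=\lceil2/c_0\rceil$. Choose $\delta\in(0,1/4)$ and then $\eta\in(0,\delta/2)$ so small that $\mu:=2a\delta+15\eta$ satisfies $(J+1)\mu\le c_0/2$. Decreasing $\eta$ further, we have for active $j$
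$$F_j\ge4\eta\ \text{ if }u_j\ge1+\tfrac\delta2,\qquad F_j\le-4\eta\ \text{ if }u_j\le-\tfrac\delta2,\qquad F_j\le-\tfrac a{32}\ \text{ if }u_j\in[\tfrac14,\tfrac12].$$

We first show that $-\delta\le u_j\le1+\delta$ for all $j$. Suppose the maximum $u_i$ exceeds $1+\delta$. Then $v_i\ge0$. Let $j$ be the first active index with $j\ge i$. Inactive forces are nonnegative while $u$ is positive, so induction gives $v_l\ge-\eta$ and $u_l\ge u_i-\eta$ for $i\le l\le j$. Hence $j<N$ and $F_j\ge4\eta$. The same induction gives $v_l\ge2\eta$ for $j<l\le j+k$. Then $u_{j+k}\ge u_i+\eta$, a contradiction. The argument with signs reversed excludes a minimum below $-\delta$.

It follows that the sum of $(F_l)_++|z_l|$ over any $k$ consecutive indices is at most $\mu$.

Let $j$ be the first active index with $u_j<1/2$. The mean of $v_{j-k+1},\dots,v_j$ is $u_j-u_{j-k}$, so one of these slopes is at most $u_j-1/2<0$. If $u_j\le1/4$, that slope is at most $-1/4$. Otherwise $F_j\le-a/32$. In both cases $v_{j+1}\le-c_0+\mu$.

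Therefore $v_l\le-c_0/2$ for $j<l\le\min\{j+Jk,N+1\}$. Since $v_{N+1}=0$, we must have $j+Jk\le N$. But then $u_{j+Jk}<1/2-Jc_0/2\le-1/2$, a contradiction. ∎

### 8.2. The instances

Fix $\sigma$, depending only on $p$, so large that $\sigma^{p-2}\le\min\{1/96,\,1/(24C_0)\}$. Put
$$\nu=p\sigma^{p-1},\qquad\gamma=p(1-p)\sigma^{p-2},\qquad\kappa=\frac{1-8\gamma}{1-4\gamma}\in(\tfrac12,1).$$
For integers $T\ge k$, put $N=Tk$, $\rho=1/k$ and $D=T\rho^4$. Let $(\chi_j,r_j)=(1,\,2\kappa\rho/3)$ for active $j$, and $(\chi_j,r_j)=(\sqrt k,\,0)$ otherwise.

Split $\mathbb R^{5N}$ orthogonally as $\mathcal E\oplus\mathcal F\oplus\mathcal G$, with dimensions $2N$, $N$ and $2N$. Fix an orthonormal basis $\mathbf f_1,\dots,\mathbf f_N$ of $\mathcal F$. An instance is specified by three orthonormal families $\mathbf e_j\in\mathcal E$, $\mathbf g_j\in\mathcal G$ and $\mathbf o_j\in\mathbb R^{2N}$, for $1\le j\le N$. Define
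$$\mathbf d_j=\frac{\mathbf f_j+\mathbf g_j}{\sqrt2},\quad\mathbf d_j'=\frac{\mathbf f_j-\mathbf g_j}{\sqrt2},\quad S_j=\mathbf e_j\mathbf d_j^T+\mathbf d_j\mathbf e_j^T,\quad K_j=S_j+\frac{r_j}\sigma(\mathbf f_j\mathbf g_j^T+\mathbf g_j\mathbf f_j^T).$$
Put $t_j=t_j(X)=\frac12\langle S_j,X\rangle$ and $\chi_0t_0=0$. Let $X^0$ be $\sigma$ times the projector onto $\mathcal E$, and let $E=\frac2\sigma\sum_jr_j^2\mathbf f_j\mathbf f_j^T$. The data are
$$\mathcal A(X)=\Big(\tfrac12\big(X-\textstyle\sum_jt_jK_j\big),\ \ \sqrt{\rho/8}\,\sum_j(\chi_jt_j-\chi_{j-1}t_{j-1})\mathbf o_j\Big),$$
$$b=\Big(\tfrac12(X^0+E+4\nu I),\ \ \sqrt{\rho/8}\,\rho\,\mathbf o_1\Big).$$

The map $X\mapsto X-\sum_jt_jS_j$ is an orthogonal projection, $\sum_jt_j^2\le\frac12\|X\|^2$, and $r_j/\sigma\le\frac12$. Hence $\|\mathcal A\|^2\le\frac9{16}+\frac14<1$.

Set $u_0=1$, $u_j=\chi_jt_j/\rho$ and $Y=X-X^0-\sum_jt_jK_j-E$. Each $K_j$ has trace zero, so
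$$f(X)=q(X)-\nu\operatorname{tr}X+\text{const},\qquad q(X)=\tfrac18\|Y\|^2+\frac{\rho^3}{16}\sum_{j=1}^N(u_j-u_{j-1})^2. \tag{12}$$
Since $\rho^3\le D$, both $\|E\|^2$ and $q(X^0)$ are at most $CD$.

**Lemma 6.** *We have $P(X^0)-\min P\le CD$. If $D\le c$ and $P(X)\le P(X^0)$, then $q(X)\le CD$ and $\|X-X^0\|_{\rm op}\le CD^{1/4}$.*

**Proof.** Put $H=X^0+\sum_jt_jK_j$ and $Z=X-H=Y+E$. The matrix $H$ is block diagonal. On $\mathcal V_j=\operatorname{span}(\mathbf e_j,\mathbf d_j,\mathbf d_j')$ its block is
$$\begin{pmatrix}\sigma&t_j&0\\t_j&r_jt_j/\sigma&0\\0&0&-r_jt_j/\sigma\end{pmatrix},$$
which has trace $\sigma$. On the remaining space $\mathcal V_0$, its eigenvalues are $\sigma$ and $0$.

Let $\lambda_i$ and $\mu_i$ be the decreasingly ordered eigenvalues of $(X+X^T)/2$ and $H$. The Fan–Hoffman and Hoffman–Wielandt inequalities [22] give, respectively,
$$\sigma_i(X)\ge\lambda_i,\qquad\sum_i(\lambda_i-\mu_i)^2\le\|Z\|^2.$$
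Partition the indices into one triple for each $\mathcal V_j$, $j\ge1$, and singletons for $\mathcal V_0$. For a group $I$, put $m_I=\sum_I\mu_i\in\{0,\sigma\}$, $w_I=\sum_I(\lambda_i-\mu_i)$ and
$$B_I=\sum_{i\in I}(\lambda_i)_+^p-m_I^p-\nu w_I.$$
By subadditivity,
$$B_I\ge(m_I+w_I)_+^p-m_I^p-\nu w_I\ge-\sigma^{p-2}w_I^2.$$
For $m_I=\sigma$, the last step is the inequality $(1+x)_+^p\ge1+px-x^2$, valid for all real $x$. For $m_I=0$, it follows by treating $w_I\le\sigma$ and $w_I>\sigma$ separately.

Furthermore, $\sigma^{p-2}\sum_Iw_I^2\le3\sigma^{p-2}\|Z\|^2\le\frac12q(X)+CD$. By (12),
$$P(X)-P(X^0)\ge q(X)-q(X^0)+\sum_IB_I\ge\tfrac12q(X)+\max_I(B_I)_+-CD.$$
This proves the gap bound. If $P(X)\le P(X^0)$, it also gives $q(X)\le CD$, $\|Z\|\le C\sqrt D$ and $B_I\le CD$ for all $I$.

Let $\sigma+s$, with $s\ge0$, be the larger eigenvalue of the leading $2\times2$ part of block $j$. For the corresponding triple,
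$$B_I\ge(\sigma+s-\|Z\|)^p-\sigma^p-\sqrt3\,\nu\|Z\|,$$
so $s\le C\sqrt D$. The characteristic equation gives $t_j^2\le s(\sigma+s+|t_j|/2)$, and hence $|t_j|\le CD^{1/4}$. Finally, $\|X-X^0\|_{\rm op}\le\frac32\max_j|t_j|+\|Z\|$. ∎

**Lemma 7.** *If $D$, $\rho$ and $\epsilon/\rho^3$ are sufficiently small in terms of $p$, then no $X$ satisfies all of $P(X)\le P(X^0)$, $\operatorname{res}(X)\le\epsilon$ and $t_N(X)=0$.*

**Proof.** Suppose such an $X$ exists.

*Step 1: the rank.* By (12) and Lemma 6, $\|\nabla f(X)\|_{\rm op}\le\nu+\sqrt{2q(X)}\le\nu+C\sqrt D$. By (3), every nonzero singular value $s$ of $X$ satisfies $ps^{p-1}\le\|\nabla f(X)\|_{\rm op}+\epsilon$, so $s\ge c$. Since $\|X-X^0\|_{\rm op}\le CD^{1/4}$, the ranks of $X$ and $X^0$ agree.

Thus $X=\Theta(\xi)$ in the chart at $X^0$, with $\|\xi\|_{\rm op}\le CD^{1/4}$. Put $\Phi=P\circ\Theta$. Lemma 3 with $a=\sigma$ bounds $D\Theta$, so $\|\nabla\Phi(\xi)\|\le C\epsilon$.

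*Step 2: reduction to blocks.* Consider the finite group generated by transposition and by conjugation with the matrices that equal $\pm I$ on each of $\mathcal V_0,\dots,\mathcal V_N$. Its fixed points are the symmetric block diagonal matrices, and its action commutes with $\Theta$.

Let $\bar\xi$ be the group average of $\xi$, and put $\zeta=\xi-\bar\xi$. Then $\|\bar\xi\|_{\rm op}\le\|\xi\|_{\rm op}$, and $\zeta$ is orthogonal to all fixed matrices. In particular $t_j(\zeta)=0$ for all $j$. The function $R$ is invariant, and $\nabla f(\Theta(\bar\xi))$ is fixed by (12). Hence $\nabla\Phi(\bar\xi)$ is fixed, and so it is orthogonal to $\zeta$.

The gradient of $f$ equals $-\nu I+Y/4$ plus a combination of the $S_j$, which are tangent at $X^0$. Along the segment from $\bar\xi$ to $\xi$ we have $\|Y\|_{\rm op}\le CD^{1/4}$. So, for small $D$, the part of $\nabla f$ normal at $X^0$ has spectral norm at most $2\nu$ there. By Lemma 3, the Hessian of $\Phi$ is bounded by $C$ on the segment, and
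$$D^2\Phi[\zeta]^2\ge\|\mathcal A(\zeta+D\mathcal N\zeta)\|^2-3C_0\sigma^{p-2}\|\zeta\|^2\ge\tfrac18\|\zeta\|^2.$$
Here the first term is at least $\frac14\|\zeta\|^2$, because every $t_j$ vanishes on $\zeta+D\mathcal N\zeta$. Integrating gives $\frac18\|\zeta\|^2\le\langle\nabla\Phi(\xi),\zeta\rangle$. Therefore $\|\zeta\|\le C\epsilon$ and
$$\|\nabla\Phi(\bar\xi)\|\le C\epsilon. \tag{13}$$

*Step 3: reduction to scalars.* The $j$th block of $\Theta(\bar\xi)$ is $ww^T/(\sigma+\alpha_j)$, where $w=(\sigma+\alpha_j,t_j,y_j)^T$ and $\alpha_j,t_j,y_j=O(D^{1/4})$. On the fixed subspace, (12) gives
$$\Phi=\sum_{j=1}^N\Psi(\alpha_j,y_j,t_j,r_j)+\frac{\rho^3}{16}\sum_{j=1}^N(u_j-u_{j-1})^2+(\text{a function of the block on }\mathcal V_0).$$
Here $\Psi$ is $\ell^p-\nu\ell$ plus one eighth of the squared norm of the block of $Y$, where $\ell=\sigma+\alpha+(t^2+y^2)/(\sigma+\alpha)$. It is analytic near zero and depends only on $p$.

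Give $t,r$ weight one and $\alpha,y$ weight two. Direct expansion shows
$$\|t^2\mathbf d\mathbf d^T-rt(\mathbf f\mathbf g^T+\mathbf g\mathbf f^T)-2r^2\mathbf f\mathbf f^T\|^2=t^4-2rt^3+4r^4.$$
Hence, up to a constant and terms of weight at least five,
$$\Psi=\frac{\alpha^2}8+\frac{y^2}4-\frac\gamma2\Big(\alpha+\frac{t^2}\sigma\Big)^2+\frac{t^4-2rt^3+4r^4}{8\sigma^2}.$$

The Hessian in $(\alpha,y)$ is positive definite near zero. By the implicit function theorem, $\nabla_{\alpha,y}\Psi=0$ has an analytic solution in $(t,r)$. Up to terms of degree three, it is $\alpha=4\gamma t^2/(\sigma(1-4\gamma))$ and $y=0$. Let $h(t,r)$ be the value of $\Psi$ at this solution. Its leading nonconstant part is $(\kappa t^4-2rt^3+4r^4)/(8\sigma^2)$, so
$$\partial_th(t,r)=\frac\kappa{2\sigma^2}\,t^2\Big(t-\frac{3r}{2\kappa}\Big)+O\big((|t|+|r|)^4\big). \tag{14}$$
By strong convexity, the distance from $(\alpha,y)$ to the solution is at most $C\|\nabla_{\alpha,y}\Psi\|$. Thus $|\partial_t\Psi-\partial_th|\le C\|\nabla_{\alpha,y}\Psi\|$ near zero.

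Put $v_j=k(u_j-u_{j-1})$ and $v_{N+1}=0$. Then (13) yields
$$\sum_{j=1}^N\Big(\partial_th(t_j,r_j)+\frac{\rho^3\chi_j}8(v_j-v_{j+1})\Big)^2\le C\epsilon^2. \tag{15}$$

*Step 4: the contradiction.* Take $\eta$ from Lemma 5 with $a=4\kappa/\sigma^2$. Define
$$F_j=\frac{8\,\partial_th(t_j,r_j)}{\rho^3\chi_j},\qquad z_j=v_{j+1}-v_j-F_j.$$
The sum of $\chi_j^{-2}$ over $k$ consecutive indices is at most 2. By (15) and Cauchy–Schwarz, the corresponding sum of $|z_j|$ is at most $C\epsilon/\rho^3\le\eta$.

For active $j$, (14) gives
$$|F_j-au_j^2(u_j-1)|\le C(|t_j|+\rho)(1+|u_j|)^3\le\eta(1+|u_j|)^3.$$
For the other $j$, it gives $F_j=ak^{-2}u_j^3(1+O(|t_j|))$, which satisfies the last condition of Lemma 5 when $D$ and $\rho$ are small. Since $u_0=1$ and $u_N=0$, this contradicts Lemma 5. ∎

### 8.3. Proof of Theorem 2

Take $k=\lfloor c_1\epsilon^{-1/3}\rfloor$ and $T=\lfloor c_2\bar\Delta k^4\rfloor$. Then $\epsilon/\rho^3\le c_1^3$ and $D\le c_2\bar\Delta$. Choose $c_1$ and $c_2$ small, and then $c$ small. This ensures that $T\ge k$, that Lemma 7 applies, that the gap in Lemma 6 is at most $\Delta$, and that $N-2\ge c\bar\Delta\epsilon^{-5/3}$.

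By adding dummy queries, assume that the algorithm makes exactly $N-2$ queries. Treat its output as query $N-1$. A query consists of a matrix $Z$ and, for $\mathcal A^*$, also a vector $z\in\mathbb R^{2N}$.

Fix $(\mathbf e_1,\mathbf g_1,\mathbf o_1)$ arbitrarily. This determines $b$. On receiving query $j-1$, choose unit vectors $\mathbf g_j$, $\mathbf e_j$ and $\mathbf o_j$, in this order. Make each orthogonal to its predecessors, and require for all queries received so far that
$$\mathbf g_j\perp(Z+Z^T)\mathbf f_j,\qquad\mathbf e_j\perp(Z+Z^T)\mathbf d_j,\qquad\mathbf o_j\perp z.$$
Each choice imposes at most $2(j-1)<2N$ linear conditions in a space of dimension $2N$, so it is possible.

For query $l$ and every $j>l$, these conditions give $t_j(Z)=\langle K_j,Z\rangle=\langle\mathbf o_j,z\rangle=0$. By the formula for $\mathcal A$ and its adjoint, the answer to query $l$ involves only the first $l+1$ triples. These have already been chosen. All answers can therefore be given consistently with the final instance.

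The output has $t_N(X)=0$, and Lemma 7 completes the proof. ∎

## 9. Conclusions

An accelerated procedure can provably speed up reweighted nuclear norm minimization. It lowers the worst-case cost of reaching an $\epsilon$-stationary point of (1) from order $\epsilon^{-2}$ to order $\epsilon^{-5/3}$, and the whole sequence converges for every measurement operator. For fixed $p$ and $\Delta$, this order is optimal among deterministic descent methods with dimension-free guarantees. For $C\epsilon\le\Delta\le1$, the dependence on $\Delta$ is optimal as well.

The lower bound does not cover randomized algorithms or instances of bounded rank. We have not optimized the constants or tested the algorithm numerically.

## References

[1] X. Lin, G. Wei, Accelerated reweighted nuclear norm minimization algorithm for low rank matrix recovery, Signal Process. 114 (2015) 24–33.

[2] B. Recht, M. Fazel, P. Parrilo, Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization, SIAM Rev. 52 (2010).

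[3] Z. Lu, Y. Zhang, Schatten-$p$ quasi-norm regularized matrix optimization via iterative reweighted singular value minimization, arXiv:1401.0869.

[4] C. Lu, J. Tang, S. Yan, Z. Lin, Nonconvex nonsmooth low-rank minimization via iteratively reweighted nuclear norm, arXiv:1510.06895.

[5] H. Wang, Y. Wang, X. Yang, Efficient low-rank identification via accelerated iteratively reweighted nuclear norm minimization, arXiv:2406.15713.

[6] W. Shen, L. Zhu, Y. Hu, C. Li, X. Yang, Dynamic proximal gradient algorithms for Schatten-$p$ quasi-norm regularized problems, arXiv:2603.00333.

[7] Y. Chen, D. Sun, L. Zhang, Error bound and convergence guaranteed inexact PALM algorithm for low-rank matrix optimization with factorized Schatten-$q$ quasi-norm regularization, arXiv:2606.29973.

[8] Q. Yao, J. Kwok, T. Wang, T.-Y. Liu, Large-scale low-rank matrix learning with nonconvex regularizers, arXiv:1708.00146.

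[9] The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness, arXiv:2612.32206.

[10] Y. Carmon, J. Duchi, O. Hinder, A. Sidford, "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions, ICML, 2017.

[11] C. Criscitiello, N. Boumal, An accelerated first-order method for non-convex optimization on manifolds, Found. Comput. Math. 23 (2023).

[12] D. Kim, J. Fessler, Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions, J. Optim. Theory Appl. 188 (2021).

[13] J. Lee, C. Park, E. Ryu, A geometric structure of acceleration and its role in making gradients small fast, NeurIPS, 2021.

[14] A. Nemirovski, D. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[15] Y. Carmon, J. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points II: first-order methods, Math. Program. 185 (2021).

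[16] D. Zhou, Sharp first-order lower bounds for higher-order smooth nonconvex optimization, preprint, 2026 (cited from memory; no proof here depends on it).

[17] A. Lewis, H. Sendov, Nonsmooth analysis of singular values, Part I: theory, Set-Valued Anal. 13 (2005).

[18] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota, Clarke subgradients of stratifiable functions, SIAM J. Optim. 18 (2007).

[19] J. Bolte, S. Sabach, M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, Math. Program. 146 (2014).

[20] C. Lu, C. Zhu, C. Xu, S. Yan, Z. Lin, Generalized singular value thresholding, AAAI, 2015.

[21] P.-A. Absil, J. Malick, Projection-like retractions on matrix manifolds, SIAM J. Optim. 22 (2012).

[22] R. Bhatia, Matrix Analysis, Springer, 1997.
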